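\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newenvironment{program}{\tt \begin{tabbing}1234\=123456\=\kill}{\end{tabbing}}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\la}{\ensuremath{\:\leftarrow\:}}
\newcommand{\Sym}{\mathit{Sym}}
\newcommand{\Own}{\mathit{Own}}
\newcommand{\val}{\mathit{val}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\Sc}{{\cal S}}
\newcommand{\Nat}{\mathbf{N}}
\newcommand{\dm}{\mathbin{\dot{-}}}

\title{A Size-Change Principle for Logic Programs\\ with Dynamic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

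\begin{abstract}
We give a termination test for definite logic programs under dynamic
scheduling. It covers input-consuming derivations and delay declarations
built from \texttt{nonvar} tests, and it assumes neither modes nor an
acyclic flow of data. A program and a query are abstracted into a
\emph{scheme}: a recursively defined network of counters built from zero,
sum, minimum, predecessor and one unspecified constant. Termination of the
scheme for all values of the constant is a sufficient condition for
termination of the query.

We prove that this property of schemes is decidable and EXPTIME-complete,
and we determine its strength. The runs of a terminating scheme are bounded
by a fast-growing function $F_\alpha$ with $\alpha<\omega^{\omega^\omega}$.
This ordinal cannot be lowered, even for simply-moded programs whose query
has a single feedback connection. For the classical, sequential size-change
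principle the corresponding ordinal is $\omega^\omega$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%

Under \emph{dynamic scheduling} an atom waits until its arguments are
sufficiently instantiated. The atoms of a query then act as processes that
communicate through shared variables, and they can take turns in supplying
each other with data. Consider the program \texttt{ITERATE}, in which the
last argument of each predicate is an output and the others are inputs.
\begin{program}
\> take([ ],Xs,[ ]).\\
\> take([N|Ns],[X|Xs],[X|Ys]) \la take(Ns,Xs,Ys).\\[1mm]
\> next([ ],[ ]).\\
\> next([Y|Ys],[f(Y)|Xs]) \la next(Ys,Xs).
\end{program}
A derivation is \emph{input-consuming} \cite{Sma99} if no step instantiates
an input of the selected atom. In the query
\begin{program}
\> $Q_1:=$ \> take([u,u,u],[a|Xs],Ys), next(Ys,Xs).
\end{program}
the first atom hands \texttt{a} to the second, receives \texttt{f(a)} in
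return, and so on until \texttt{Ys} has three elements. All input-consuming
derivations of $Q_1$ are finite. On the other hand,
\begin{program}
\> $Q_2:=$ \> take([a|Xs],[a|Xs],Ys), next(Ys,Xs).
\end{program}
has an infinite one, although every recursive call shortens its inputs.

Bossi, Etalle and Rossi \cite{BER02} proved that such a decrease
(\emph{quasi recurrency}) ensures termination when the program and the query
are \emph{nicely-moded}, which means essentially that data flow from left to
right. Their tool is a left switching lemma, by which a derivation can be
rearranged so that each producer stops before its consumers start. The same
assumption underlies the later characterization of termination in
\cite{BERS04}. It excludes both $Q_1$ and $Q_2$. Moreover, the direction of
the flow need not be known in advance. With the usual declaration for list
concatenation,
\begin{program}
\> $d:=$ \> delay app(Xs,\_,Zs) until nonvar(Xs) $\vee$ nonvar(Zs).
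\end{program}
a call may be woken by its first argument and the next call by its third.

For sequential programs, the \emph{size-change principle} \cite{LJB01}
decides exactly when termination follows from the knowledge of which
arguments shrink and which do not grow. It relies on two facts: an argument
has a fixed finite size when a call is made, and an infinite computation can
be examined one chain of calls at a time. Both fail under dynamic scheduling.
Arguments grow after the call, and infinitely many chains of calls may feed
one another. Whether they do so in time, or deadlock, depends on the order of
steps in a network of unbounded size.

\subsection*{Contributions of this paper}

We show that there is nevertheless a decidable size-change principle for
dynamic scheduling.

First, we replace the left switching lemma by a \emph{flow lemma}, which holds
for all definite programs and traces each function symbol an atom waits for
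to a clause that supplied it. It lets us abstract a program and a query into
a \emph{scheme}, whose termination implies that of the query
(Theorem~\ref{thm:sound}). One such scheme can always be read off the syntax.

Secondly, we prove that termination of schemes is decidable and
EXPTIME-complete (Theorem~\ref{thm:decide}). The procedure is exact for
schemes: it accounts for arbitrary cycles, for the recursive creation of
processes, and for termination by deadlock. For programs it gives a sufficient
condition. If schemes may also use the constant~$1$, the problem becomes
undecidable.

Thirdly, we determine how long the accepted computations can be. Sequential
size-change terminating programs compute exactly the multiply recursive
functions \cite{Ben02}, which correspond to the levels below $\omega^\omega$
of the fast-growing hierarchy. For schemes the bound is exactly
$\omega^{\omega^\omega}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

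Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:flow} proves
the flow lemma. Schemes are introduced in Section~\ref{sec:schemes}, and their
termination is decided in Section~\ref{sec:decide}. Section~\ref{sec:length}
treats the length of derivations, Section~\ref{sec:appl} gives applications,
and Section~\ref{sec:concl} discusses related work.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%

We use the standard notions of logic programming \cite{Apt97}. Programs are
finite sets of definite clauses, and no selection rule is imposed.

\subsection{Addresses and Modes}

An \emph{address} is a finite sequence $u$ of positive integers, of length
$|u|$. For a term or atom $E$, $\Sym(E)$ is the set of addresses at which $E$
has a function symbol, constants included. The $k$-th argument of an atom is
at address $k$, and the tail of a list cell is its second argument. Thus
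$\Sym(\mathtt{p(X,[a|Y])})=\{2,21\}$.

A \emph{mode} declares each argument position to be an input or an output. A
clause is \emph{simply-moded} if the outputs of its body atoms are distinct
variables, none of which occurs in an input of the head, of its own atom, or
of an earlier body atom. Our general results do not use modes.

\subsection{Guarded Derivations}

\begin{definition}[Guarded Derivation]
A \emph{guarded clause} is a clause together with a finite set $G$ of
nonempty addresses, its \emph{guard}. A \emph{guarded program} is a finite
set of guarded clauses. A derivation is \emph{guarded} if at each step the
guard of the clause used is contained in $\Sym(A)$, where $A$ is the selected
atom.
\end{definition}

This covers both mechanisms of the introduction. Every input-consuming
derivation is guarded if each clause is given its \emph{input guard}, which
consists of the addresses of the function symbols in the inputs of its head.
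A delay declaration that is a positive Boolean combination of \texttt{nonvar}
tests on arguments is put in disjunctive normal form, and each clause is
copied once for each disjunct. For $d$ the two copies have guards $\{1\}$ and
$\{3\}$. A finite derivation may end in success, failure or deadlock.

We identify a query $Q$ with the \emph{start clause} $\mathit{start}\la Q$,
which has an empty guard and a new predicate in its head. A \emph{tree} has
nodes labelled by clauses, with the start clause at the root. For each of its
body atoms a node has at most one child, whose head has the predicate of that
atom. A body atom without a child is \emph{open}. The depth of a node $n$ is
written $|n|$.

Each step of a derivation adds one node to a tree. We label the nodes by the
renamed clauses actually used. The composition $\theta$ of the unifiers
computed so far is then an mgu of the equations between the body atoms and
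the heads of their children. The current query consists of the open atoms
instantiated by $\theta$.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Flow Lemma}
\label{sec:flow}
%%%%%%%%%%%%%%%%%%%%%%%%

We regard each edge of a tree as a pair of channels, one in each direction,
on which addresses are sent. A clause sends the addresses of its own function
symbols, except those it has waited for. It also forwards whatever arrives at
one occurrence of a variable to the \emph{other} occurrences.

Let $A_0\la A_1,\ldots,A_m$ be a clause with guard $G$. An occurrence of a
variable at address $u$ of $A_i$ is written $(i,u)$. Put
$\Own_0=\Sym(A_0)\setminus G$ and $\Own_i=\Sym(A_i)$ for $i>0$. For sets of
addresses $R_0,\ldots,R_m$ define
\[
\begin{array}{l}
\Phi_i(R_0,\ldots,R_m)=\Own_i\ \cup\\[1mm]
\quad\{uw\mid vw\in R_j\mbox{ for distinct occurrences $(i,u),(j,v)$ of one
variable}\}.
\end{array}
\]

\begin{definition}[Flow State]
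A \emph{flow state} is a finite tree with a finite set of addresses $S(n,i)$
for each node $n$ and each atom $A_i$ of its clause. It is the set
\emph{sent} by $n$ on $A_i$. The set $R(n,i)$ \emph{received} by $n$ on $A_i$
is the one sent towards $n$ by the neighbour on that atom: the parent if
$i=0$, and the child if $i>0$. It is empty if there is no such neighbour.

A flow state is \emph{reachable} if it is obtained from the root alone, with
empty sets, by the following moves.
\begin{itemize}
\item \emph{Send:} add to $S(n,i)$ an element of
$\Phi_i(R(n,0),\ldots,R(n,m))$.
\item \emph{Fire:} attach to an open atom $A_i$ of a node $n$ a child whose
guard is contained in $S(n,i)$. The sets sent by the child are empty.
\end{itemize}
\end{definition}

In a reachable state, $S(n,i)\subseteq\Phi_i(R(n,0),\ldots,R(n,m))$, and
$R(n,0)$ contains the guard of $n$.

\begin{lemma}[Flow]
\label{lem:flow}
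For every guarded derivation, finite or infinite, there is a sequence of
moves whose fire moves add the same nodes as the derivation, in the same
order.
\end{lemma}
\begin{proof}
Suppose that a state with the tree of the first $\ell$ steps has been
reached, and let $\theta$ be the composition of their unifiers. Let $S^*$ and
$R^*$ be the possibly infinite sets obtained by closing this state under send
moves. Then $S^*(n,i)=\Phi_i(R^*(n,0),\ldots,R^*(n,m))$. We show that for each
atom $A_i$ of each node $n$,
\begin{equation}
\label{eq:flow}
\Sym(A_i\theta)\subseteq S^*(n,i)\cup R^*(n,i).
\end{equation}

Call an address $w$ \emph{supplied} for a variable $X$ of $n$ if
$vw\in R^*(n,j)$ for some occurrence $(j,v)$ of $X$. Take a new copy of each
function symbol. Obtain $X\theta'$ from $X\theta$ by replacing with its copy
each function symbol whose address is not supplied for $X$.

We claim that the symbol at $z\in\Sym(A_i\theta)$ is unchanged in
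$A_i\theta'$ iff $z\in S^*(n,i)\cup R^*(n,i)$. There are two cases.

$(a)$ $z\in\Sym(A_i)$. The symbol is unchanged. Moreover, $z$ lies in $\Own_i$
and hence in $S^*(n,i)$, or else $i=0$ and $z$ lies in the guard and hence in
$R^*(n,0)$.

$(b)$ $z=uw$ for a unique variable occurrence $(i,u)$. Then $w$ is supplied
through this occurrence iff $z\in R^*(n,i)$, and through another occurrence
iff $z\in S^*(n,i)$.

The set $S^*\cup R^*$ is the same at both ends of an edge. Hence $\theta'$
unifies the equations of the tree. As $\theta$ is most general, each
$X\theta'$ is an instance of $X\theta$. So no symbol has been replaced, which
proves (\ref{eq:flow}).

If the next step selects $A_i\theta$, then $A_i$ is open and $R^*(n,i)$ is
empty. By (\ref{eq:flow}) the guard of the clause used is contained in
$S^*(n,i)$. Finitely many send moves therefore enable the required fire move.
\end{proof}

In the common moded case only one channel of each pair is used, even if the
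flow is cyclic.

\begin{remark}
\label{rem:oneway}
Consider a moded program with input guards. Suppose that in every clause,
including the start clause, the body outputs are variables, and no variable
occurs twice among the head inputs and body outputs. Then no address inside a
head input or a body output is ever sent.
\end{remark}

Indeed, the first such address would not belong to $\Own_i$. It would have
been forwarded from a head output or a body input, where nothing has yet been
received.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Schemes}
\label{sec:schemes}
%%%%%%%%%%%%%%%%%%%%%%%%

We now replace sets of addresses by numbers. A single constant $\KK$ stands
for the amount of data that one clause can create.

\subsection{Schemes and Their Runs}

\begin{definition}[Scheme]
A \emph{scheme} has finitely many predicates, each with finitely many
\emph{input ports} and \emph{output ports}, and finitely many \emph{rules}
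$p_0\la p_1,\ldots,p_m$. A rule \emph{receives} on the input ports of $p_0$
and on the output ports of $p_1,\ldots,p_m$. It \emph{sends} on its other
ports, and assigns to each of these an expression
\[
e\ ::=\ 0\ \mid\ \KK\ \mid\ x\ \mid\ e\dm 1\ \mid\ e+e\ \mid\ \min(e,e),
\]
where $x$ ranges over the ports on which it receives. A rule also has a
\emph{guard}, which is a set of input ports of $p_0$. One rule is the
\emph{start rule}; its head predicate has no ports and occurs nowhere else.
\end{definition}

Here $a\dm1=\max(a-1,0)$ is the \emph{predecessor}, and $\infty\dm1=\infty$.
Trees of rules are defined like trees of clauses. A \emph{gate} of a node is
an occurrence of a subexpression in its rule. The whole expression assigned
to a port is the \emph{top gate} of that port. The \emph{operands} of a gate
are its immediate subexpressions, except that a gate $x$ has as its only
operand the top gate of the port $x$ in the neighbour that sends on it. If
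this neighbour is missing, the gate is treated as $0$. The \emph{guard gates}
of a node are the top gates, in its parent, of the ports in its guard.

Fix a value $K\in\Nat$ for $\KK$. A tree $T$ is then a system of monotone and
continuous equations over $\Nat\cup\{\infty\}$, one for each gate. We write
$\val_T$ for its least solution, which is the limit of the iteration starting
from $0$. If $T$ is the union of an increasing sequence of trees $T_i$, then
$\val_T=\sup_i\val_{T_i}$.

\begin{definition}[Run, Termination]
A \emph{$K$-run} is a sequence of finite trees $T_0,T_1,\ldots$ in which
$T_0$ is the root alone, and $T_{i+1}$ adds to $T_i$ one node whose guard
gates all have nonzero value in $T_i$. Its \emph{length} is the number of
nodes added. A scheme is \emph{terminating} if for no $K$ it has an infinite
$K$-run.
\end{definition}

\subsection{Safe Schemes}

A \emph{measure} is a monotone function $\mu$ from finite sets of addresses
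to $\Nat$ with $\mu(\emptyset)=0$. We shall use two. The \emph{depth} of
argument $k$ is the greatest length of an address in the set that starts with
$k$. The \emph{list length} of argument $k$ is the greatest length of an
address of the form $k2\cdots2$ in the set. Both are $0$ if there is no such
address.

\begin{definition}[Safety]
Let $P$ be a guarded program and $Q$ a query. Let $\Sc$ be a scheme with one
rule for each guarded clause and for the start clause, with the same
predicates, and with a measure attached to each port. In a flow state, the
\emph{size} of a port of the atom $A_i$ of a node $n$ is its measure of
$S(n,i)$ if $n$ sends on it, and of $R(n,i)$ otherwise. The scheme is
\emph{safe} for $P$ and $Q$, with constant $K$, if
\begin{itemize}
\item in every reachable flow state, each port on which a node sends has size
at most the value of its expression on the sizes of the ports on which that
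node receives;
\item $\mu(G)\geq1$ for the measure $\mu$ of each port in the guard of a
rule, where $G$ is the guard of the corresponding clause.
\end{itemize}
\end{definition}

For the first condition it is enough to check, clause by clause, that the
expressions bound the measures of $\Phi_i(R_0,\ldots,R_m)$ for all finite
sets with $G\subseteq R_0$.

\begin{theorem}
\label{thm:sound}
Let $\Sc$ be safe for $P$ and $Q$ with constant $K$. For every guarded
derivation of $P\cup\{Q\}$ there is a $K$-run of $\Sc$ of the same length. In
particular, if $\Sc$ is terminating then all these derivations are finite.
\end{theorem}
\begin{proof}
Follow the moves given by Lemma~\ref{lem:flow}. We show by induction that the
size of each port is at most the value of its top gate in the current tree.
A send move at $n$ does not change what $n$ has received, so the bound is
preserved by safety and the monotonicity of expressions. Before a fire move,
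the ports in the guard have size at least $1$, so the guard gates are nonzero.
After it, the new node sends sizes $0$, and no value has decreased.
\end{proof}

\begin{example}
\label{ex:iterate}
\rm
Give \texttt{ITERATE} its input guards and one list length port for each
argument, oriented by the mode. Write $x$ for input ports and $y$ for output
ports, with primes for the body. The recursive clauses give the rules
\[
\begin{array}{lll}
\mathtt{take}: & \mbox{guard }x_1,x_2; & x_1'=x_1\dm1,\quad x_2'=x_2\dm1,\quad
y=\KK+y',\\
\mathtt{next}: & \mbox{guard }x_1; & x_1'=x_1\dm1,\quad y=\KK+y'.
\end{array}
\]
The unit clauses have guard $x_1$ and $y=\KK$. The start rule for $Q_1$ sends
$\KK$ and $\KK+y_{\mathtt{next}}$ to \texttt{take}, and $y_{\mathtt{take}}$ to
\texttt{next}. This scheme is safe. In a $K$-run there are at most $K$ nodes
for \texttt{take}, so $y_{\mathtt{take}}\leq K^2$, and there are at most $K^2$
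nodes for \texttt{next}.
\end{example}

Every guarded program and query have a safe scheme that is computable in
polynomial time.

\begin{definition}[Depth Scheme]
Give each argument of each predicate an input port and an output port, both
measuring its depth. The guard of a rule consists of the input ports of the
arguments in which the guard of the clause has an address. The expression
sent on argument $k$ of $A_i$ is the sum of the following terms, or $0$ if
there are none.
\begin{itemize}
\item $\KK$, if some address in $\Own_i$ starts with $k$.
\item One term for each argument $l$ of each $A_j$ such that some variable has
distinct occurrences $(i,u)$ in argument $k$ and $(j,v)$ in argument $l$. Let
$\delta$ be the maximum of $|u|-|v|$ over these pairs, and let $x$ be the port
on which the rule receives for argument $l$ of $A_j$. The term is $x\dm1$ if
$\delta<0$, and the sum of $\delta+1$ copies of $x$ otherwise.
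\end{itemize}
\end{definition}

This scheme is safe as soon as $K$ bounds the lengths of the addresses in the
sets $\Own_i$. Indeed, a forwarded address has length at most $x+\delta$. It
exists only if $x\geq1$, and then $x+\delta\leq(\delta+1)x$ for $\delta\geq0$.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deciding Termination}
\label{sec:decide}
%%%%%%%%%%%%%%%%%%%%%%%%

We first describe the limit of an infinite run without mentioning numbers or
the order of steps. We then show that both can be recovered from a regular
description, and that the existence of such a description is decided by a
finite game.

\subsection{Witnesses}

A \emph{marking} of a tree declares some gates \emph{positive}, declares each
positive gate \emph{finite} or \emph{infinite}, and chooses one operand of
each positive sum. The \emph{needed} operands of a positive gate are the
chosen one in the case of a sum, and all its operands otherwise. We require:
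\begin{itemize}
\item[(M1)] Guard gates are positive. A positive gate other than $\KK$ has at
least one operand, and its needed operands are positive.
\item[(M2)] No gate $\KK$ is infinite. An infinite sum has an infinite
operand. All operands of any other infinite gate are infinite.
\end{itemize}
A positive sum is \emph{rich} if both its operands are positive.

The \emph{items} of a marked tree are its nodes and its positive gates. The
\emph{home} of a gate is the node it belongs to, and a node is its own home.
The depth $|x|$ of an item is that of its home. We use two relations.
\begin{itemize}
\item A node \emph{needs} its parent and its guard gates. A positive gate
\emph{needs} its home and its needed operands.
\item A gate $h$ \emph{feeds} a gate $g$ if $h$ is an operand of $g$, both are
finite, and $g$ is not rich. It does so \emph{strictly} if $g$ is a
predecessor.
\end{itemize}
The first relation says what must happen before what. Along the second,
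finite values cannot grow. Related items have equal or adjacent homes, and if
$h$ feeds $g$ then $g$ needs $h$. In a \emph{need path} each item needs the
next one, and in a \emph{feed path} each gate feeds the next one.

\begin{definition}[Witness]
A \emph{witness} is an infinite marked tree such that
\begin{itemize}
\item[\rm(W1)] there is no infinite need path;
\item[\rm(W2)] no feed path has infinitely many strict steps.
\end{itemize}
It is \emph{regular} if the marked subtrees rooted at its nodes fall into
finitely many isomorphism classes.
\end{definition}

\begin{lemma}
\label{lem:limit}
The union $T$ of an infinite $K$-run has a marking, and functions $\tau$ from
items to $\Nat$ and $\nu$ from finite gates to $\Nat$, such that
\begin{itemize}
\item if $x$ needs $y$ then $\tau(x)>\tau(y)$;
\item if $h$ feeds $g$ then $\nu(h)\geq\nu(g)$, with $>$ if it does so
strictly.
\end{itemize}
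\end{lemma}
\begin{proof}
Declare $g$ positive if $\val_T(g)>0$ and infinite if $\val_T(g)=\infty$, and
let $\nu=\val_T$. Condition (M2) and the inequalities for $\nu$ follow from
the equations of the gates.

Give the date $(i,0)$ to the node that first appears in $T_i$. Give to a
positive gate $g$ the date $(i,s)$, where $i$ is least with
$\val_{T_i}(g)>0$, and $s\geq1$ is the first stage of the iteration for
$\val_{T_i}$ at which $g$ is nonzero. If $g$ is a sum, choose an operand that
is nonzero at stage $s-1$. If it is not, all its operands are nonzero at that
stage. Now (M1) holds, and dates decrease lexicographically along need paths.
Only finitely many items have a date with a given first component. So we may
let $\tau(x)$ be the number of items with an earlier date than $x$.
\end{proof}

\subsection{From Witnesses to Runs}

A witness says that every guard receives some data, and that a stream which
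is consumed forever is infinite. It does not say that the data arrive at a
sufficient rate. The next lemma shows that for a regular witness a single
large constant takes care of this everywhere.

\begin{lemma}[Scheduling]
\label{lem:schedule}
If a scheme has a regular witness, then it has an infinite $K$-run for
some~$K$.
\end{lemma}
\begin{proof}
We first extract two constants from the witness.

\begin{claim}
\label{cl:local}
There is $H\geq1$ such that every need path of $\ell$ steps from $x$ to $y$
satisfies $|y|\leq|x|+H-\ell/H$.
\end{claim}
\begin{proof}
Consider the need paths that start at an item and stay in the subtree rooted
at its home. By (W1) and K\"onig's Lemma there are finitely many for each
item. By regularity there is $H$ such that all of them have at most $H$ items.

In an arbitrary need path from $x$ to $y$, let $a$ be the home of least depth.
Start a new \emph{piece} of the path at the first visit to each proper
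ancestor of the home of $x$. There are $|x|-|a|+1$ pieces, and each stays in
the subtree in which it starts. Hence $\ell\leq H(|x|-|a|+1)$. The last piece
starts at $a$, so $|y|\leq|a|+H-1$. The two inequalities give the claim.
\end{proof}

\begin{claim}
\label{cl:bounded}
There is $B$ such that every feed path has at most $B$ strict steps.
\end{claim}
\begin{proof}
Reverse a finite feed path, and cut the resulting need path into pieces as
above. At most $H$ steps start in each piece. If there are enough strict
steps, then by regularity two of the pieces in which a strict step starts
begin at corresponding gates $g$ and $g'$ of isomorphic marked subtrees, the
subtree of $g$ lying strictly inside that of $g'$. The feed path from $g'$ to
$g$ has a strict step and stays in the larger subtree. The isomorphism
$\varphi$ from the larger subtree to the smaller one maps $g'$ to $g$. So this
path and its images under $\varphi,\varphi^2,\ldots$ join into a feed path
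that violates (W2).
\end{proof}

Put
\[
L=H(3H+1),\qquad K=2B+2L+H^2+H,\qquad M=K-B-L.
\]
Then $M\geq1$ and $2M=K+H^2+H$.

\emph{The order of steps.} Let $U_j$ be the set of nodes reachable by a
possibly empty need path from an item of depth at most $j$, and let
$U_{-1}=\emptyset$. For $j\geq0$, $U_j$ is a tree that contains all nodes of
depth at most $j$. By Claim~\ref{cl:local} it has no node deeper than $j+H$.
List the nodes of $U_0$, then those of $U_1\setminus U_0$, and so on, placing
each node after all other nodes reachable from it by need paths. This is
possible by (W1).

Call a positive gate \emph{ready} in a tree $U$ if all nodes reachable from it
by need paths are in $U$. When a node is about to be added, its guard gates
are ready. So it suffices to prove the first of the following two statements,
which we establish together by induction on $j$.
\begin{itemize}
\item[$(a_j)$] If $U_{j-1}\subseteq U\subseteq U_j$ and $g$ is ready in $U$,
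then $\val_U(g)\geq M$.
\item[$(b_j)$] If $g$ is positive and $|g|\leq j-H$, then
$\val_{U_j}(g)\geq K-B$. If moreover $g$ is infinite, then
$\val_{U_j}(g)\geq K+H(j-H-|g|)$.
\end{itemize}

A ready gate other than $\KK$ has a needed operand, again ready, whose value
is not larger than its own, or is larger by at most one in the case of a
predecessor. Following such operands from $g$ we obtain a need path $\pi$,
which by (W1) ends at a gate $\KK$. For every gate $w$ on $\pi$,
\begin{equation}
\label{eq:path}
\val_U(g)\geq\val_U(w)-p,
\end{equation}
where $p$ is the number of predecessor gates before $w$ on $\pi$.

\emph{Base.} Statement $(b_{-1})$ is vacuous.

\emph{From $(b_{j-1})$ to $(a_j)$.} If $\pi$ has fewer than $L$ steps, then
(\ref{eq:path}) gives $\val_U(g)\geq K-L\geq M$. Otherwise let $w$ be the gate
reached after $L$ steps. Since $|g|\leq j+H$, Claim~\ref{cl:local} gives
$|w|\leq j-1-H$. So $\val_U(w)\geq K-B$ by $(b_{j-1})$, and
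$\val_U(g)\geq K-B-L=M$.

\emph{From $(b_{j-1})$ and $(a_j)$ to $(b_j)$.} We work in $U=U_j$, where all
positive gates of depth at most $j$ are ready. Let $w$ be the first gate on
$\pi$ that is rich or is $\KK$, and let it be reached after $\ell$ steps. By
Claim~\ref{cl:local},
\begin{equation}
\label{eq:depthw}
|w|\leq|g|+H-\ell/H\leq j.
\end{equation}
If $w$ is rich, its two operands have the same home as $w$, so by $(a_j)$ both
have value at least $M$. We distinguish two cases.

$(i)$ $w$ is finite. By (M1) and (M2), the needed operands of an infinite gate
that is not rich are infinite. Hence all gates from $g$ to $w$ are finite, and
in reverse order they form a feed path. So $p\leq B$ by
Claim~\ref{cl:bounded}. The value of $w$ is $K$ or at least $2M$. Therefore
$\val_U(g)\geq K-B$, which is all that is required for a finite $g$.

$(ii)$ $w$ is infinite. Then it is rich and has an infinite operand. The value
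of this operand is at least $M+H(j-1-H-|w|)$: by $(b_{j-1})$ if
$|w|\leq j-1-H$, and by $(a_j)$ otherwise. Using (\ref{eq:path}) and
(\ref{eq:depthw}),
\[
\begin{array}{lll}
\val_U(g) & \geq & 2M+H(j-1-H-|w|)-\ell\\
 & \geq & 2M-H-H^2+H(j-H-|g|)\\
 & = & K+H(j-H-|g|).
\end{array}
\]
This gives both bounds of $(b_j)$.
\end{proof}

\subsection{The Termination Game}

The \emph{interface} of an edge of a tree consists of its upper node and of
the top gates, in both nodes, of the ports of the atom on that edge. The
\emph{bag} of a node consists of the node, its gates, and the interfaces of
the edges that meet it. The bags of adjacent nodes intersect in the interface
of their edge.

A \emph{tile} is a possible description of a bag. It specifies a rule, the
body atoms that have a child, the marks of the gates in the bag, and the
chosen operands of the node's own gates. It \emph{flags} some of the edges at
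the node. It also gives a total preorder $\geq_\tau$ on the items of the bag
and a total preorder $\geq_\nu$ on its finite gates. We require that
\begin{itemize}
\item (M1) and (M2) hold for the node and its own gates;
\item $x>_\tau y$ whenever $x$ is the node or one of its gates and needs $y$;
\item $h\geq_\nu g$ whenever $h$ feeds one of its gates $g$, and $h>_\nu g$ if
it does so strictly;
\item if the node is the root, or the edge to its parent is flagged, then some
edge to a child is flagged.
\end{itemize}
The \emph{profile} of an edge of a tile consists of its predicate, of whether
it is flagged, and of the marks and preorders restricted to its interface.

The game has two players. \emph{Builder} plays a tile for the start rule.
\emph{Spoiler} picks one of its edges to a child. Builder answers with a tile
whose edge to the parent has the same profile, and so on. A player who cannot
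move loses. An infinite play passes through interfaces $I_1,I_2,\ldots$ A
\emph{descending thread} is a sequence $x_r,x_{r+1},\ldots$ with $x_i\in I_i$
such that, for one of the two preorders, $x_i\geq x_{i+1}$ in the tile between
$I_i$ and $I_{i+1}$ for all $i\geq r$, and strictly so infinitely often.
Spoiler wins an infinite play iff it has a descending thread.

\begin{lemma}
\label{lem:game}
One of the players has a winning strategy with finite memory. The winner can
be computed in time exponential in the size of the scheme.
\end{lemma}
\begin{proof}
There are exponentially many tiles. A nondeterministic B\"uchi automaton with
polynomially many states can guess a descending thread. A B\"uchi automaton
with $s$ states has an equivalent deterministic parity automaton with
$2^{O(s\log s)}$ states and $O(s)$ priorities \cite{Pit07}. Its product with
the game is a parity game. Parity games with $N$ positions and $q$ priorities
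are positionally determined and can be solved in time $N^{O(q)}$
\cite{GTW02}.
\end{proof}

\begin{theorem}
\label{thm:char}
For every scheme the following are equivalent:
\begin{itemize}
\item[(i)] the scheme is not terminating;
\item[(ii)] Builder wins the game;
\item[(iii)] the scheme has a regular witness.
\end{itemize}
\end{theorem}
\begin{proof}
$(i)\Rightarrow(ii)$. Builder reads the tiles off the tree of
Lemma~\ref{lem:limit}. The preorders are those induced by $\tau$ and $\nu$,
and an edge is flagged iff the subtree below it is infinite. A descending
thread would give an infinite descent in $\Nat$.

$(ii)\Rightarrow(iii)$. A finite-memory winning strategy unfolds into a
regular marked tree, which is infinite because of the flags. Two total
preorders that agree on the intersection of their domains are both induced by
one total preorder on the union. Adding the bags one at a time from the root
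downwards, we obtain total preorders on all items and on all finite gates
which induce those of the tiles.

Suppose that a path violates (W1) or (W2). In the corresponding preorder it
never increases and it decreases infinitely often. So it visits each item only
finitely often. Since consecutive homes are equal or adjacent, there is an
infinite branch such that the path eventually stays below each of its edges.
For every sufficiently deep edge of the branch, consider the last step of the
path that crosses it. One end $x_i$ of this step lies in the interface of the
edge. The $x_i$ occur along the path in order and arbitrarily late, and
$x_i,x_{i+1}$ lie in a common bag. So they form a descending thread in a play
that follows Builder's strategy, a contradiction.

$(iii)\Rightarrow(i)$. This is Lemma~\ref{lem:schedule}.
\end{proof}

\begin{theorem}
\label{thm:decide}
Termination of schemes is decidable and EXPTIME-complete.
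\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:game} and Theorem~\ref{thm:char}.

For hardness, take an alternating polynomial-space Turing machine for an
EXPTIME-complete language \cite{CKS81}. We may assume that all its branches
halt, and that each non-halting configuration has two successors. For each
state $q$ and head position $i$ take a predicate $p_{q,i}$. It has one output
port, and one input port for each pair of a tape cell and a symbol. For each
symbol $a$ it has a rule guarded by the port $(i,a)$, with one body atom for
each transition from $q$ on $a$. To this atom the rule sends $\KK$ on the port
of the symbol written in cell $i$, and $0$ on the other ports of cell $i$; the
remaining inputs are copied. The output is $\KK$ for an accepting state and
$0$ for a rejecting one. It is the sum of the outputs of the body for an
existential state, and their minimum for a universal one.

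The start rule calls the initial configuration and passes its output to a
predicate $\mathit{loop}$, whose only rule $\mathit{loop}\la\mathit{loop}$ is
guarded by its input and copies it. The nodes for the predicates $p_{q,i}$
form a part of the finite computation tree of the machine. The input of
$\mathit{loop}$ can become nonzero iff $K\geq1$ and the machine accepts. So
the scheme is terminating iff the machine rejects.
\end{proof}

Schemes forget the exact amount of data a clause creates. This cannot be
avoided.

\begin{remark}
If expressions may also contain the constant $1$, termination of schemes is
undecidable.
\end{remark}

Indeed, a Petri net with reset arcs is then a scheme with one input port for
each place. A transition is a chain of rules that use guarded predecessors,
$0$ and $x+1$, and the start rule puts $\KK$ in each place. By monotonicity
the scheme is terminating iff the net terminates from every marking, and this
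is undecidable \cite{May03}.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Length of Derivations}
\label{sec:length}
%%%%%%%%%%%%%%%%%%%%%%%%

The \emph{fast-growing hierarchy} is defined by $F_0(c)=c+1$,
$F_{\alpha+1}(c)=F_\alpha^{c}(c)$, where the exponent denotes iteration, and
$F_\lambda(c)=F_{\lambda[c]}(c)$ for limit ordinals $\lambda$. In Cantor
normal form, $(\gamma+\omega^{\beta+1})[c]=\gamma+\omega^\beta c$ and
$(\gamma+\omega^\lambda)[c]=\gamma+\omega^{\lambda[c]}$. Each $F_\alpha$
eventually dominates those with smaller index. The function $F_\omega$ grows
like Ackermann's function, and every multiply recursive function is eventually
dominated by some $F_\alpha$ with $\alpha<\omega^\omega$.

\subsection{An Upper Bound}

We bound the runs of a scheme by proving its termination in a weak theory.
Recall that $I\Sigma_3$ is arithmetic with induction for $\Sigma_3$ formulas,
and that $\mathsf{WKL}_0$ is the second-order system of weak K\"onig's lemma
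\cite{Sim09}. We use three known results.
\begin{itemize}
\item[(R1)] Let each vertex $v$ of a finite directed graph carry finitely many
variables over $\Nat$. Let each arc carry inequalities $x\geq y$ or $x>y$,
where $x$ belongs to its source and $y$ to its target. Suppose that along a
tail of every infinite path some chain of these inequalities is strict
infinitely often. Then there are $r$ and functions $\rho_v$ into $\Nat^r$ that
decrease lexicographically along each arc whenever its inequalities hold. Each
$\rho_v$ selects, by comparisons, one of finitely many tuples of variables and
constants \cite{Ben10}; see also \cite{Lee09}.
\item[(R2)] Every arithmetical sentence provable in $\mathsf{WKL}_0$ with
$\Sigma^0_3$ induction is provable in $I\Sigma_3$ \cite{Haj93}.
\item[(R3)] Every provably total recursive function of $I\Sigma_3$ is
eventually dominated by some $F_\alpha$ with $\alpha<\omega^{\omega^\omega}$
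\cite{FW98}.
\end{itemize}

We also need to recognize runs effectively, although values in a finite tree
can be infinite.

\begin{lemma}
\label{lem:cap}
In a finite tree with $N$ gates, a gate has nonzero value iff it is nonzero in
the least solution of the system in which all results are truncated at $N+2$.
\end{lemma}
\begin{proof}
The truncated solution is below the true one. Conversely, some
$t\in\{1,\ldots,N+1\}$ is not a truncated value of any gate. Replace all
values above $t$ by $\infty$. A gate whose value is below $t$ still satisfies
its untruncated equation. This is because its operands, or in the case of a
minimum the smaller one, had values at most $t$, hence below $t$, and are
unchanged. So each gate now has a value at least that of its right-hand side,
and this assignment bounds the true least solution. It has the same zeros as
the truncated solution.
\end{proof}

\begin{theorem}
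\label{thm:upper}
For every terminating scheme there is $\alpha<\omega^{\omega^\omega}$ such
that, for all sufficiently large $K$, every $K$-run has length at most
$F_\alpha(K)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:game} and Theorem~\ref{thm:char}, Spoiler has a
finite-memory winning strategy. Form a finite graph whose vertices are the
pairs of a memory state and a profile that can arise after one of his moves.
For each tile that Builder can play at a vertex, the strategy has a reply, and
this gives an arc. The variables of a vertex stand for the values of $\tau$
and $\nu$ on the interface. An arc carries the inequalities that its tile
prescribes from the old interface to the new one. Since the strategy is
winning, (R1) applies. That the $\rho_v$ decrease along the arcs is expressed
by finitely many true sentences of Presburger arithmetic, which are provable
in $I\Sigma_1$.

With this finite data fixed, we argue in $\mathsf{WKL}_0$ with $\Sigma^0_3$
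induction. Suppose that for some $K$ there are $K$-runs of every length. By
Lemma~\ref{lem:cap}, whose proof needs only induction on the stages of the
iteration, the finite $K$-runs form a decidable tree with computably bounded
branching. Weak K\"onig's lemma yields an infinite $K$-run $X$.

Consider the objects of Lemma~\ref{lem:limit} for $X$. Membership of a node in
$T$ and the relation $\val_T(g)\geq t$ are $\Sigma^0_1$ in $X$. That a gate is
infinite, or that the subtree below an edge is infinite, is $\Pi^0_2$ in $X$.
The value $\nu(g)$ of a finite gate exists by the least number principle for
$\Pi^0_1$ formulas. The chosen operands and, by Lemma~\ref{lem:cap}, the
function $\tau$ are computable from $X$ on their domains. Hence the map that
sends a node to its tile, and to the values of $\tau$ and $\nu$ on its bag, is
total and has a $\Sigma^0_3$ graph. The check that these are tiles is that of
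Lemma~\ref{lem:limit}. It concerns one gate and its operands at a time, and it
needs no further induction.

Consider the tuples obtained by applying $\rho_v$ to the values on the
interface of $e$, where $e$ is an edge of $T$ and $v$ is a vertex with the
profile of $e$. They form a $\Sigma^0_3$ class. It is nonempty, by Spoiler's
reply to the tile of the root. It has no lexicographically least element:
given $e$ and $v$, Spoiler's reply to the tile below $e$ gives a smaller
tuple. But $r$ applications of the least number principle for $\Sigma^0_3$
formulas give a least element. This is a contradiction.

So the theory proves that for every $K$ there is a length that no $K$-run has.
By (R2), the least such length is a provably total recursive function of
$I\Sigma_3$, and (R3) completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

For $k\geq1$, the program $\mathtt{CASCADE}_k$ is a variant of Ackermann's
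function in which data are produced in bursts. The size of a burst is limited
by a stream \texttt{C}, the \emph{clock}. The last argument of each predicate
is an output and the others are inputs.

Let $\mathbf M$ be the sequence of variables $M_k,\ldots,M_1$. Obtain
$\mathbf M^j$ from $\mathbf M$ by replacing $M_j$ with $\mathtt{s}(M_j)$.
Obtain $\mathbf L^j$ from $\mathbf M$ by replacing $M_{j-1}$ with \texttt{L},
where $\mathbf L^1=\mathbf M$. The program has the clauses $c_0$ and $c_j$,
for $1\leq j\leq k$, and three more.
\begin{program}
\> $c_0:=$ \> a($\mathbf M$,s(N),C,Y) \la a($\mathbf M$,N,C,Z), burst(C,Z,Y).\\
\> $c_j:=$ \> a($\mathbf M^j$,s(N),C,Y) \la \= a($\mathbf M^j$,N,C,Z), burst(C,Z,W),\\
\> \> \> burst(C,0,L), a($\mathbf L^j$,W,C,Y).\\[1mm]
\> \> burst(s(C),Z,Y) \la burst(C,s(Z),Y).\\
\> \> burst(C,Z,Z).\\
\> \> copy(s(Y),s(C)) \la copy(Y,C).
\end{program}
It is simply-moded. A sequence $\mathbf m$ of numerals $m_k,\ldots,m_1$
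denotes the \emph{level} $\omega^{k-1}m_k+\cdots+m_1$. For the sequence
$\mathbf m$ of level $\beta$, let
\[
Q_{\beta,n}:=\mathtt{a}(\mathbf m,\mathtt{s}^n(X),\mathtt{s}^n(C),Y),\
\mathtt{copy}(Y,C).
\]
The only feedback in this query is that the output of \texttt{a} is copied
into its clock.

\begin{theorem}
\label{thm:lower}
Let $\beta<\omega^k$, and give $\mathtt{CASCADE}_k$ its input guards.
\begin{itemize}
\item[(i)] There is a terminating scheme that is safe for
$\mathtt{CASCADE}_k$ and every $Q_{\beta,n}$, with constant $n$ when $n$ is
large enough.
\item[(ii)] For $n\geq1$, $Q_{\beta,n}$ has an input-consuming derivation of
length at least $F_{\omega^\beta}(n)$.
\end{itemize}
\end{theorem}
\begin{proof}
$(i)$ Take one depth port for each argument, oriented by the mode, and guard
the head inputs that are not variables. For a variable $V$, send $x$ if $V$ is
received as the whole argument $x$, and $x\dm1$ if that argument is
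$\mathtt{s}(V)$. For the term $\mathtt{s}(M_j)$ in the body of $c_j$, send the
port $x$ on which this term is received; the guard ensures $x\geq1$. For the
terms \texttt{s(Z)}, \texttt{s(C)} and $\mathtt{s}^n(C)$, send $\KK+x$, where
$x$ is the port on which the variable is received. For numerals and for
$\mathtt{s}^n(X)$, send $\KK$. By Remark~\ref{rem:oneway} this scheme is safe.

Consider the union of a $K$-run and the values in it. If the second input of a
\texttt{burst} atom is finite, then so is its output. Indeed, the output is
$0$ unless the chain below the atom ends with the unit clause, and in that
case it is the input plus a multiple of $K$.

We claim that an \texttt{a} atom whose first $k+1$ inputs are finite has a
finite output and finitely many \texttt{a} atoms below it. We use
lexicographic induction on these inputs. The claim is clear for an open atom.
Otherwise the induction hypothesis applies to the first body atom, so
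\texttt{Z} is finite, and so are the outputs of the bursts. This settles
$c_0$. In $c_j$ the hypothesis then applies to the last body atom too, since
$M_j$ has decreased and the inputs before it are unchanged.

Thus $Y$ is finite in the query. The chain for \texttt{copy} is therefore
finite, the clock is finite, and all chains for \texttt{burst} are finite. So
the whole tree is finite.

$(ii)$ A \emph{pipeline} with \emph{clock} $c\geq1$ is a query
\[
\mathtt{a}(\mathbf m_r,X_r,\mathtt{s}^c(C),X_{r-1}),\ \ldots,\
\mathtt{a}(\mathbf m_1,X_1,\mathtt{s}^c(C),X_0),\
\mathtt{copy}(\mathtt{s}^i(X_0),C),
\]
where $r,i\geq0$, the $\mathbf m_l$ are sequences of numerals, and the
variables shown are distinct. Its \emph{inlet} is $X_r$. It is \emph{loaded}
when the inlet is replaced by $\mathtt{s}^c(X)$ for a new variable $X$. It
\emph{contains} the ordinal with Cantor normal form
$\omega^{\beta_1}+\cdots+\omega^{\beta_t}$ if $\beta_1,\ldots,\beta_t$ is a
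subsequence of the levels of $\mathbf m_1,\ldots,\mathbf m_r$.

\begin{claim}
From a loaded pipeline that has clock $c$ and contains $\alpha$,
input-consuming steps lead to a pipeline with inlet $X$ and clock
$F_\alpha(c)$. They bind $C$ to $\mathtt{s}^{F_\alpha(c)-c}(C')$, and the old
levels are a subsequence of the new ones.
\end{claim}
\begin{proof}
We use induction on $\alpha$ and, for fixed $\alpha$, on $r$. If $r=0$ then
$\alpha=0$, and one step of \texttt{copy} suffices.

Let $r>0$, let $A$ be the first atom, of level $\eta$, and let $\Pi$ be the
rest of the pipeline. A \texttt{burst} atom can put any number of symbols
\texttt{s}, from zero up to the current clock, on top of its second argument.
So $A$ can spend each of the $c$ symbols at the inlet on one of two
operations, all of whose steps are input-consuming.
\begin{itemize}
\item A \emph{pass} uses $c_0$. At our choice it loads $\Pi$, or leaves $\Pi$
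unchanged up to renaming.
\item An \emph{insertion}, possible if $\eta>0$, uses $c_j$ for the least $j$
with $m_j>0$ and binds \texttt{L} to the numeral of the current clock $c'$. It
puts a new atom in front of $\Pi$, of level $\eta-1$ if $\eta$ is a successor
and $\eta[c']$ if $\eta$ is a limit. At our choice it loads the extended
pipeline.
\end{itemize}
If $\Pi$ contains $\alpha$, make $c$ passes of which only the last loads, and
apply the induction hypothesis to $\Pi$. Otherwise
$\alpha=\gamma+\omega^\eta$, where $\Pi$ contains $\gamma$, and there are
three cases.

$(a)$ $\eta=0$. Repeat $c$ times: load $\Pi$ by a pass, and apply the
hypothesis for $\gamma$. The clock becomes $F_\gamma^c(c)=F_\alpha(c)$.

$(b)$ $\eta$ is a successor. Make $c$ insertions of which only the last loads.
The pipeline after $A$ now contains $\gamma+\omega^{\eta-1}c=\alpha[c]$.

$(c)$ $\eta$ is a limit. Make $c-1$ passes that do not load, and then one
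insertion that does. The pipeline after $A$ now contains
$\gamma+\omega^{\eta[c]}=\alpha[c]$.

In cases $(b)$ and $(c)$, the hypothesis for $\alpha[c]$ brings the clock to
$F_{\alpha[c]}(c)=F_\alpha(c)$.
\end{proof}

The query $Q_{\beta,n}$ is a loaded pipeline that has clock $n$ and contains
$\omega^\beta$. The steps given by the claim include $F_{\omega^\beta}(n)-n$
steps of \texttt{copy} and at least $n$ steps of \texttt{a}.
\end{proof}

The ordinals $\omega^\beta$ with $\beta<\omega^\omega$ are cofinal in
$\omega^{\omega^\omega}$. With Theorem~\ref{thm:sound} we obtain the
following.

\begin{corollary}
The ordinal $\omega^{\omega^\omega}$ in Theorem~\ref{thm:upper} cannot be
replaced by a smaller one. Already for $\mathtt{CASCADE}_2$ and the queries
$Q_{\omega,n}$, the length of input-consuming derivations has no multiply
recursive bound.
\end{corollary}

Bossi, Etalle and Rossi liken their \emph{input-recursive} programs, in which
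recursive calls take their input variables from the inputs of the head, to
primitive recursion. Feedback breaks this analogy even where it preserves
termination. Take $k=1$ and $\beta=1$, and replace the level argument by two
predicates. The resulting program is simply-moded and input-recursive, and
each recursive call shrinks its first argument. Its derivations nevertheless
reach length $F_\omega(n)$.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applicability}
\label{sec:appl}
%%%%%%%%%%%%%%%%%%%%%%%%

Example~\ref{ex:iterate} and Theorem~\ref{thm:lower} concern cyclic data flow.
We add an application without modes, and one to a program that is not quasi
recurrent.

\subsection{Reversible Concatenation}

Consider the program \texttt{APPEND} with the declaration $d$ of the
introduction.
\begin{program}
\> app([ ],Ys,Ys).\\
\> app([X|Xs],Ys,[X|Zs]) \la app(Xs,Ys,Zs).
\end{program}
The \emph{graph} of a query has its atoms and variables as vertices, and one
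edge for each occurrence of a variable in an atom.

\begin{theorem}
If the graph of a query for \texttt{APPEND} has no cycle, then its depth
scheme is terminating. Hence all its derivations that respect $d$ are finite.
\end{theorem}
\begin{proof}
In the notation of Example~\ref{ex:iterate}, the recursive clause gives
\[
\begin{array}{lll}
x_1'=x_1\dm1, & x_2'=x_2, & x_3'=x_3\dm1,\\
y_1=\kappa_1+x_3+y_1'+y_1', & y_2=y_2', & y_3=\kappa_3+x_1+y_3'+y_3',
\end{array}
\]
and the unit clause gives $y_1=\kappa_1$, $y_2=x_3$, $y_3=x_2$. Here
$\kappa_i$ is $0$ in the copy with guard $x_i$, and $\KK$ in the other copy.

Consider the union of a $K$-run. We claim that if $y_i$ is infinite for an
atom of the query, then so is $x_l$ for some $l\neq i$. This is clear from the
equations if the chain below the atom is finite, so assume that it is
infinite. Then $y_2=0$. If $x_3$ is finite, it is $0$ from some depth on. From
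there on all nodes have guard $x_1$, so $y_1=y_1'+y_1'$, and the least
solution is $0$. Hence $y_1$ is finite at the top. Symmetrically, $y_3$ is
finite if $x_1$ is.

An infinite input of an atom of the query must come from an infinite output of
another atom, through a shared variable. By the claim, that atom has an
infinite input in a different argument. Continuing, we get an infinite walk in
the graph that never returns along the edge just used. This is impossible in a
finite forest. So all inputs are finite. Since $x_1$ and $x_3$ both decrease
to $0$, every chain is finite.
\end{proof}

The hypothesis cannot be dropped. In \texttt{app([A|T],[~],T)} the two
occurrences of \texttt{T} form a cycle, and this query has an infinite
derivation that respects $d$ \cite{Nai93}.

\subsection{Quicksort}

Safety refers only to reachable flow states, so known size relations can be
used in a scheme. Consider \texttt{QUICKSORT}, which is shown in \cite{BER02}
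not to be quasi recurrent. It has the modes \texttt{qs(In,Out)},
\texttt{part(In,In,Out,Out)} and \texttt{app(In,In,Out)}. We leave out the
comparisons, which bind nothing and call nothing.
\begin{program}
\> qs([ ],[ ]).\\
\> qs([X|Xs],Ys) \la \= part(X,Xs,Ls,Bs), qs(Ls,Us), qs(Bs,Vs),\\
\> \> app(Us,[X|Vs],Ys).\\[1mm]
\> part(X,[ ],[ ],[ ]).\\
\> part(X,[Y|Xs],[Y|Ls],Bs) \la part(X,Xs,Ls,Bs).\\
\> part(X,[Y|Xs],Ls,[Y|Bs]) \la part(X,Xs,Ls,Bs).
\end{program}
Take a query $\mathtt{qs}(t,Y)$ with $Y$ not in $t$. Use input guards and one
list length port for each list argument, with expressions formed as in
Example~\ref{ex:iterate}; Remark~\ref{rem:oneway} applies. By induction on the
chain below it, a \texttt{part} node in a reachable flow state has sent no
greater list length than it has received. So it is safe to send $x\dm1$ to
both recursive calls of \texttt{qs}, where $x$ is the input of the head. By
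induction on $x$, in the union of a run each \texttt{qs} atom has a finite
subtree and a finite output. Thus the scheme is terminating.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Related Works}
\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%

We have shown that size-change reasoning remains decidable under dynamic
scheduling with arbitrary data flow, and that its ordinal rises from
$\omega^\omega$ to $\omega^{\omega^\omega}$. The test ignores the names of
function symbols and the exact amount of data a clause creates, so it rejects
some terminating programs. It does not prove absence of deadlock, and size
relations such as the one for \texttt{part} have to be supplied.

Our starting point is the work of Bossi, Etalle and Rossi \cite{BER02}, which
extends that of Smaus \cite{Sma99}. For simply-moded programs and queries,
termination of input-consuming derivations is characterized in \cite{BERS04}
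by level mappings and models, and \cite{Sma04} treats further selection rules.
Within that class the characterization is complete, hence undecidable, and our
test does not subsume it. Outside it, for instance for $Q_1$, it does not
apply. The role of acyclic modes in termination was pointed out by Naish
\cite{Nai93}. Smaus, Hill and King \cite{SHK98} treat programs that run in
several such modes. Apt and Luitjes \cite{AL95} argue from determinacy and the
existence of a successful derivation. The methods of \cite{Bez93,MT99,MK97} do
not restrict the data flow, but they require an atom to be bounded by the time
it is selected. This excludes an atom such as \texttt{next(Ys,Xs)}, which
consumes an open-ended stream.

The size-change principle is due to Lee, Jones and Ben-Amram \cite{LJB01},
with precursors for Prolog in \cite{LS97,CT99}. We have taken from it the
separation between a safe abstraction and an exact decision procedure, and the
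recognition of descending threads by B\"uchi automata. The annotation of tiles
with total preorders follows Ben-Amram \cite{Ben10}, who also showed that
exact size differences lead to undecidability in the sequential case
\cite{Ben08}. The strength of the sequential principle is determined in
\cite{Ben02,FPSY18}. In all these works the size of an argument is fixed at
the call, so the problem solved by Lemma~\ref{lem:schedule} does not arise.

Reading a network as the least solution of its equations goes back to Kahn
\cite{Kah74}. Abstracting streams to their lengths is also the basis of
productivity analysis \cite{EGH08}, which asks the opposite question, namely
whether production goes on forever. The flow lemma is related to path-based
accounts of unification such as \cite{CH05}. The proof of
Theorem~\ref{thm:lower} uses the familiar method of letting a terminating
nondeterministic system compute a fast-growing function along its most
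favourable run, as in \cite{CS08}.

\end{document}
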